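\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{{\rm Id}}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the largest residual tolerance of the semi-smooth Newton--GMRES method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how large the relative residual tolerance $\theta<1$ can be in the inexact semi-smooth Newton method for $Ax-|x|=b$, when $\|A^{-1}\|_2\le\nu<1$ and the inner solver starts from the current iterate. For every
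\[
\theta>\bar\theta(\nu):=\frac{1-\nu}{\sqrt{(1-\nu)^2+4\nu^2}}
\]
we construct an equation, with condition number arbitrarily close to one, on which the method with GMRES cycles. This is best possible for $\nu\le10^{-3}$: every $\theta<\bar\theta(\nu)$ then gives global $R$-linear convergence with any minimal residual solver, whatever the dimension and the condition number. For all $\nu\le1/5$ we prove convergence with $1-5\nu$ in place of $1-\nu$. In contrast, with unpreconditioned LSQR and $\|A^{-1}\|_2<1/3$, every $\theta<1$ gives global $Q$-linear convergence.

\medskip
\noindent{\bf Keywords:} Absolute value equation, inexact Newton method, GMRES, LSQR, cycling, sharp threshold.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} Primary 90C33; Secondary 65H10, 65F10.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) is
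\begin{equation}\label{ave}
F(x):=Ax-|x|-b=0.
\end{equation}
It is closely related to the linear complementarity problem; see the survey \cite{survey}. Mangasarian \cite{M} proposed to solve it by the semi-smooth Newton method. Bello Cruz, Ferreira and Prudente \cite{BFP} allowed each Newton system to be solved only up to a relative residual $\theta$. They proved global $Q$-linear convergence when
\begin{equation}\label{bfp}
\|A^{-1}\|<\frac13,\qquad 0\le\theta<\frac{1-3\|A^{-1}\|}{\|A^{-1}\|(\|A\|+3)}.
\end{equation}
This forces $\theta<1/\cond(A)$. After comparing several inner solvers they chose LSQR, started from the current iterate, and they reported numerical evidence that their sufficient condition is too restrictive.

As far as we know, \eqref{bfp} is still the best published condition on $\theta$ for this iteration. The tolerances proved for related inexact methods \cite{CYH,YCH} also shrink as the norm of the matrix grows. For the exact method, further convergence conditions are given in \cite{GBRS,Guo,RR}. The cycles in \cite{BFP,GBRS} also concern the exact method, and lie outside the range $\|A^{-1}\|<1/3$. For smooth equations, every $\theta<1$ gives local convergence \cite{DES}.

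We show that how far \eqref{bfp} can be relaxed depends on the inner solver. With GMRES, no bound on $\|A^{-1}\|$ and $\cond(A)$ makes all tolerances safe: in the class $\|A^{-1}\|\le\nu$ there are cycles for every $\theta\in(\bar\theta(\nu),1)$, where
\begin{equation}\label{bar}
\bar\theta(\nu):=\frac{1-\nu}{\sqrt{(1-\nu)^2+4\nu^2}}=1-2\nu^2+O(\nu^3).
\end{equation}
For $\nu\le10^{-3}$ this is the exact threshold, and for $\nu\le1/5$ we enclose the threshold in an explicit interval. For instance, at $\nu=1/20$ it lies between $0.991$ and $0.995$, regardless of $\cond(A)$. With LSQR, the second condition in \eqref{bfp} can be replaced by $\theta<1$.

The rest of this section fixes notation. Section~\ref{s2} defines the iteration and proves the two convergence theorems. Section~\ref{s3} constructs the cycles and derives the threshold. Section~\ref{s4} treats LSQR, and Section~\ref{s5} states what remains open.

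\subsection{Preliminaries}

All norms are Euclidean or spectral, and arithmetic is exact. We write $D(x):=\diag(\sgn(x))$, with $\sgn(0)=0$, and $\K_m(M,f):={\rm span}\{f,Mf,\dots,M^{m-1}f\}$. The positive and negative parts of $a\in\R$ are $(a)_+$ and $(a)_-$. Throughout,
\[
\sigma:=\frac1{\|A^{-1}\|}>1,\qquad t:=\frac{\theta}{\sqrt{1-\theta^2}}.
\]
In this notation, $\theta<\bar\theta(1/\sigma)$ means $\sigma>2t+1$. Since $\sigma>1$, equation \eqref{ave} has exactly one solution $x_*$ \cite[Proposition~4]{MM}. The triangle inequality gives
\begin{equation}\label{basic}
\|[A-D(x)]s\|\ge(\sigma-1)\|s\|,\qquad \|F(x)\|\ge(\sigma-1)\|x-x_*\|.
\end{equation}

\section{Inexact Newton Method with Minimal Residual Steps}\label{s2}

For a sequence $\{x_k\}$ put
\[
J_k:=A-D(x_k),\qquad s_k:=x_{k+1}-x_k,\qquad r_k:=J_kx_{k+1}-b,\qquad u_k:=-J_ks_k.
\]
Then
\begin{equation}\label{rec}
F(x_k)=r_k+u_k,\qquad F(x_{k+1})=r_k+D(x_k)x_{k+1}-|x_{k+1}|.
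\end{equation}
The method of \cite{BFP} accepts any $x_{k+1}$ that satisfies
\begin{equation}\label{test}
\|r_k\|\le\theta\|F(x_k)\|.
\end{equation}

\begin{definition}
Let $0\le\theta<1$. A \emph{minimal residual sequence} with tolerance $\theta$ is a sequence that satisfies \eqref{test} and $\ip{r_k}{u_k}=0$ for all $k\ge0$.
\end{definition}

The orthogonality holds whenever $s_k$ minimizes $\|F(x_k)+J_ks\|$ over a linear subspace. The $m$-th iterate of GMRES \cite{SS}, started from $x_k$, corresponds to the subspace $\K_m(J_k,F(x_k))$. That of LSQR \cite{PS} corresponds to $\K_m(J_k^TJ_k,J_k^TF(x_k))$. The \emph{Newton--GMRES} and \emph{Newton--LSQR} methods take as $x_{k+1}$ the first inner iterate that satisfies \eqref{test}. Both are well defined because $J_k$ is invertible. By Pythagoras' theorem, every minimal residual sequence satisfies
\begin{equation}\label{mr}
\|r_k\|\le t\|u_k\|,\qquad \|u_k\|^2\le\|F(x_k)\|^2\le(1+t^2)\|u_k\|^2.
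\end{equation}

\subsection{Convergence Analysis}

By \eqref{rec}, $F(x_{k+1})$ differs from $r_k$ only in the components that change sign. Such a component must travel back to zero before it can change sign again. Both theorems below exploit this fact. The first one covers every tolerance.

\begin{theorem}\label{t1}
Let $0\le\theta<1$ and $\sigma\ge2t+5$. Then every minimal residual sequence with tolerance $\theta$ converges $R$-linearly to $x_*$, at a rate that depends only on $\theta$.
\end{theorem}

\begin{proof}
Put $a:=1/[2(t+2)^2]$ and $\lambda:=1/(1+3a)$. For $f\in\R$ and $y\ge0$ define
\[
\phi(f,y):=\max\{(|f|-y)_+^2,\ \lambda f^2\},\qquad V(x):=\sum_i\phi(F_i(x),|x_i|).
\]
Then $\lambda\|F(x)\|^2\le V(x)\le\|F(x)\|^2$. Consider one step, from $x$ to $x'$, drop the index $k$, and let $h_i:=\phi(r_i,|x_i|)^{1/2}$. We claim that
\begin{equation}\label{half1}
\phi(F_i(x'),|x_i'|)\le\frac{h_i^2}{1-a}+\frac{s_i^2}{a}=:E_i.
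\end{equation}
Since $\sgn(x_i)x_i'\ge|x_i|-|s_i|$, equation \eqref{rec} gives
\[
|F_i(x')|-|x_i'|\le|r_i|-|x_i|+|s_i|\le h_i+|s_i|\le E_i^{1/2}.
\]
If $x_ix_i'>0$, then $\lambda F_i(x')^2=\lambda r_i^2\le h_i^2$. Otherwise $|x_i'|\le|s_i|$, so $F_i(x')^2\le(h_i+2|s_i|)^2\le(1+3a)E_i$ by the Cauchy--Schwarz inequality. This proves \eqref{half1}.

The function $f\mapsto\phi(f,y)-\lambda f^2$ vanishes for $|f|\le y/(1-\sqrt\lambda)$. Beyond that point it is an increasing convex quadratic in $|f|$. It is therefore convex, and
\[
\phi(r_i+u_i,|x_i|)\ge h_i^2+2\mu_ir_iu_i+\lambda u_i^2,
\]
where $\mu_i=\lambda$ if $r_i$ lies in the first region, and $\mu_i=1-|x_i|/|r_i|\in[\lambda,1]$ otherwise. Orthogonality gives
\[
2\sum_i\mu_ir_iu_i=\sum_i(2\mu_i-1-\lambda)r_iu_i\ge-(1-\lambda)t\|u\|^2.
\]
As $1-\lambda\le3a$, we get $\|h\|^2\le V(x)+[3a(t+1)-1]\|u\|^2$. Moreover, $\|h\|\le\|r\|\le t\|u\|$, and \eqref{basic} gives $\|s\|^2\le a\|u\|^2/2$. Summing \eqref{half1}, we obtain
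\[
V(x')-V(x)\le\Big[\frac{at^2}{1-a}+3a(t+1)-\frac12\Big]\|u\|^2\le-a\Big(t+\frac12\Big)\|u\|^2.
\]
The last step uses $t^2/(1-a)\le t^2+1/2$ and $1/2=a(t+2)^2$. Since $\|u\|^2\ge V(x)/(1+t^2)$, the values $V(x_k)$ decrease geometrically, and \eqref{basic} completes the proof.
\end{proof}

To replace $2t+5$ by $2t+1$ we need two inequalities for real sequences indexed by $\mathbb Z$. In the next two lemmas all sequences are scalar, and norms and inner products are those of $\ell^2(\mathbb Z)$. Write
\[
\bar f_k:=f_k+f_{k+1},\qquad \dot f_k:=f_{k+1}-f_k.
\]
These two operations commute and have norm at most $2$. For finitely supported $f$ and $h$, telescoping gives
\begin{equation}\label{parts}
\ip{\bar f}{\dot h}=-\ip{\dot f}{\bar h},\qquad \ip{\bar f}{\dot f}=0.
\end{equation}

\begin{lemma}\label{l1}
Let $y$ and $z$ be nonnegative sequences with $y_kz_k=0$ for all $k$, and let $\rho$ be a real sequence. If $y$, $\dot z$ and $\rho$ are finitely supported, then
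\[
\ip{\dot z}{\bar y}\le\frac12\|\dot z\|\big(\sqrt3\,\|\bar y-\rho\|+5\|\dot\rho\|\big).
\]
\end{lemma}

\begin{proof}
We have $\ip{\dot z}{\bar y}=\sum_k(y_kz_{k+1}-z_ky_{k+1})$. Let $I$ be the set of all $k$ with $y_kz_{k+1}>0$. For $k\in I$ we have $z_k=0$, so $\dot z_k=z_{k+1}$. Let $z_{k+1},\dots,z_{k+\ell}$ be the maximal run of positive terms that follows, where $1\le\ell\le\infty$. Discarding nonpositive terms,
\[
\ip{\dot z}{\bar y}\le\sum_{k\in I}T_k,\qquad T_k:=y_kz_{k+1}-z_{k+\ell}\,y_{k+\ell+1},
\]
where the last product is omitted if $\ell=\infty$. Since $y$ vanishes on the run,
\[
y_k=\bar y_k\le\bar y_{k-1},\qquad \bar y_{k+j}=0\quad(1\le j<\ell),\qquad \bar y_{k+\ell}=y_{k+\ell+1}\quad(\ell<\infty).
\]

Put $L:=\min\{\ell,4\}$ and choose weights $c_1,\dots,c_L\ge0$ with sum $z_{k+1}$ as follows. If $\ell\ge5$, take $c_j:=z_{k+1}/4$. If $\ell\le4$, take $c_j:=p_j-p_{j+1}$, where $p_j:=\min\{z_{k+1},\dots,z_{k+j}\}$. In the second case $c_\ell\le z_{k+\ell}$, $c_j\le|\dot z_{k+j}|$ and $\sum_jc_j^2\le\dot z_k^2$. Hence, in both cases,
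\begin{equation}\label{weights}
T_k\le\sum_{j=1}^Lc_j\Big(\frac{\bar y_{k-1}+\bar y_k}2-\bar y_{k+j}\Big),\qquad
\frac{\dot z_k^2}2+\sum_{j=1}^Lc_j^2\le\frac34\sum_{j=0}^L\dot z_{k+j}^2.
\end{equation}
With $\xi:=\bar y-\rho$, the first inequality gives
\[
T_k\le\Big[\frac{\dot z_k}2(\xi_{k-1})_++\frac{\dot z_k}2(\xi_k)_++\sum_{j=1}^Lc_j(\xi_{k+j})_-\Big]
+\dot z_k\Big(\frac{|\dot\rho_{k-1}|}2+\sum_{j=0}^{L-1}|\dot\rho_{k+j}|\Big).
\]
The element of $I$ that follows $k$ is at least $k+\ell+1$. Thus the pairs $\{k-1,k\}$, $k\in I$, are mutually disjoint, and so are the intervals $\{k,\dots,k+L\}$. In particular, each positive part and each negative part of $\xi$ occurs at most once. By the Cauchy--Schwarz inequality and \eqref{weights}, the square brackets add up to at most $(\sqrt3/2)\|\dot z\|\|\xi\|$. Since $L\le4$, the other terms add up to at most $(1/2+2)\|\dot z\|\|\dot\rho\|$.
\end{proof}

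The next lemma combines the quadratic constraints on the iteration with fixed multipliers, as in the method of integral quadratic constraints \cite{MR,LRP}. The multipliers were chosen to fit the cycles of Section~\ref{s3}. Set
\[
g:=\sigma^2-\sigma+1,\qquad \alpha:=\frac{\sigma}{g\sigma-1}\ge\frac1{\sigma^2},\qquad \beta:=\frac{g}{g\sigma-1}\ge\frac1\sigma,
\]
\[
\Psi(r,u):=\alpha\big[(\sigma-1)^2u^2-4r^2+4\sigma(\sigma-1)ru\big].
\]

\begin{lemma}\label{l2}
Let $\sigma\ge1000$ and $N\ge1$. Let $x$ be a real sequence that is constant for $k\le0$ and constant for $k\ge N$. Let $r$ be finitely supported, and let $d_k\in[-1,1]$ satisfy $d_kx_k=|x_k|$. Define
\[
s:=\dot x,\qquad u_k:=r_{k-1}-r_k+d_{k-1}x_k-|x_k|,\qquad a_k:=d_ks_k-u_k.
\]
Then $S_1+S_2\le0$, where
\[
S_1:=\sum_{k\in\mathbb Z}\big[\Psi(r_k,u_k)+a_k^2-\sigma^2s_k^2\big],\qquad
S_2:=50\sum_{k\le N-2}\big[\sigma^{-2}\bar a_k^2-\bar s_k^2\big].
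\]
\end{lemma}

\begin{proof}
For fixed $x$ and $r$, the sum $S_1+S_2$ is a convex function of the finitely many $d_k$ with $x_k=0\ne x_{k+1}$. The other $d_k$ are either determined by $x$ or have no effect. We may therefore assume that $d_k=\pm1$ for all $k$. Define
\[
y_k:=\frac{|x_k|-d_{k-1}x_k}2,\qquad z_k:=\frac{|x_k|+d_{k-1}x_k}2,\qquad H_k:=r_{k-1}-y_k.
\]
Then $y$ and $z$ satisfy the assumptions of Lemma~\ref{l1}, $H$ is finitely supported, and
\begin{equation}\label{vars}
u=-\dot H-\bar y,\qquad w:=2r+u=\bar H+\dot y,\qquad d_ks_k=\dot z_k-\bar y_k,\qquad a=\dot H+\dot z.
\end{equation}

We first complete squares. Note that $\Psi(r,u)=-\alpha w^2+2g\alpha wu-(1+\beta)u^2$. With $P:=\ip{\bar H}{\dot y}$, equations \eqref{parts} and \eqref{vars} give
\begin{align*}
\sum_k\Psi(r_k,u_k)={}&-\alpha\big(\|\bar H\|^2+2P+\|\dot y\|^2\big)-2g\alpha\big(\ip{\bar H}{\bar y}+\ip{\dot H}{\dot y}\big)\\
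&-(1+\beta)\big(\|\dot H\|^2-2P+\|\bar y\|^2\big),\\
\|a\|^2-\sigma^2\|s\|^2={}&\|\dot H\|^2-\sigma^2\|\bar y\|^2+2\ip{\dot z}{\dot H+\sigma^2\bar y}-(\sigma^2-1)\|\dot z\|^2.
\end{align*}
Put $X:=\bar H+g\bar y$ and $Y:=\dot H+\sigma\dot y$. We have
\begin{gather*}
g\alpha=\sigma\beta,\qquad \alpha g^2=g+\beta,\qquad \beta\sigma^2=\sigma+\alpha,\qquad \ip XY=-(\sigma-1)^2P,\\
\|\bar y\|^2-\|\dot y\|^2=4\sum_ky_ky_{k+1},\qquad \ip{\dot z}{\dot y}=-\ip{\dot z}{\bar y}-2\sum_kz_ky_{k+1}.
\end{gather*}
Using these relations, we obtain the identity
\begin{align}
S_1={}&-\alpha\|X\|^2-\beta\|Y\|^2-(\sigma^2-1)\|\dot z\|^2-4\sigma\sum_ky_ky_{k+1}\notag\\
&-\frac{2(1+\beta-\alpha)}{(\sigma-1)^2}\ip XY+2\ip{\dot z}Y\label{ident}\\
&+2(\sigma^2+\sigma)\ip{\dot z}{\bar y}+4\sigma\sum_kz_ky_{k+1}.\notag
\end{align}
Let $n_1:=\|X\|/\sigma$, $n_2:=\|Y\|/\sqrt\sigma$ and $n_3:=\sigma\|\dot z\|$. Since $\sigma\ge1000$, the first two lines of \eqref{ident} add up to at most
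\begin{equation}\label{e1}
-n_1^2-n_2^2-0.999\,n_3^2+0.064\,n_1n_2+0.064\,n_2n_3.
\end{equation}

To bound the third line, observe that $(\sigma-1)^2\dot{\bar H}=g\bar Y-\sigma\dot X$. Hence
\begin{equation}\label{smooth}
\|\dot{\bar H}\|/\sigma\le0.064\,n_2+0.0021\,n_1.
\end{equation}
Apply Lemma~\ref{l1} with $\rho:=-\bar H/g$, so that $\bar y-\rho=X/g$. As $(\sigma^2+\sigma)/g\le1.003$,
\begin{equation}\label{e2}
2(\sigma^2+\sigma)\ip{\dot z}{\bar y}\le1.003\,n_3\big(\sqrt3\,n_1+5\|\dot{\bar H}\|/\sigma\big)\le1.75\,n_1n_3+0.33\,n_2n_3.
\end{equation}

Next suppose that $z_ky_{k+1}>0$. Then $k\le N-1$, $d_k=d_{k-1}$ and $z_k=|\dot z_k|$. Also $d_kx_{k-1}\ge0$ and $d_kx_{k+1}=-y_{k+1}$, so $y_{k+1}\le|x_{k+1}-x_{k-1}|=|\bar s_{k-1}|$. It follows that
\[
4\sigma\sum_kz_ky_{k+1}\le0.08\,n_3^2+50\sum_{k\le N-2}\bar s_k^2.
\]
By \eqref{vars} and \eqref{smooth}, $\|\bar a\|/\sigma\le0.064\,n_2+0.0021(n_1+n_3)$. Consequently,
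\begin{equation}\label{e3}
4\sigma\sum_kz_ky_{k+1}+S_2\le0.001\,n_1^2+0.41\,n_2^2+0.081\,n_3^2.
\end{equation}
Adding \eqref{e1}, \eqref{e2} and \eqref{e3} yields
\[
S_1+S_2\le-0.999\,n_1^2-0.59\,n_2^2-0.918\,n_3^2+1.75\,n_1n_3+0.064\,n_1n_2+0.4\,n_2n_3.
\]
The three mixed terms are at most $0.96\,n_1^2+0.8\,n_3^2$, $0.032(n_1^2+n_2^2)$ and $0.4\,n_2^2+0.1\,n_3^2$, respectively. Thus $S_1+S_2\le0$.
\end{proof}

\begin{theorem}\label{t2}
Let $\|A^{-1}\|\le10^{-3}$ and $0\le\theta<\bar\theta(\|A^{-1}\|)$. Then every minimal residual sequence with tolerance $\theta$ converges $R$-linearly to $x_*$. More precisely,
\[
\|F(x_k)\|^2\le C\Big(1-\frac1C\Big)^k\|F(x_0)\|^2,\qquad C:=\frac{5\sigma^2(1+t^2)}{(\sigma-1)^2-4t^2}.
\]
\end{theorem}

\begin{proof}
Fix $N\ge1$ and keep $x_0,\dots,x_N$ and $r_0,\dots,r_{N-1}$. Extend these data to $\mathbb Z$ by setting $x_k:=x_0$ for $k<0$, $x_k:=x_N$ for $k>N$, $r_{-1}:=F(x_0)$, and $r_k:=0$ for all other $k$. Apply Lemma~\ref{l2} to each component, with $d_k$ the sign of that component of $x_k$, and add the resulting inequalities.

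For $0\le k<N$, equation \eqref{rec} shows that $u_k$ keeps its meaning and that $a_k=As_k$. By orthogonality and \eqref{mr}, the index $k$ contributes at least $\alpha[(\sigma-1)^2-4t^2]\|u_k\|^2$ to $S_1$. For $k\ge N$ and $k\le-2$ the contribution is nonnegative, since $r_k=s_k=0$. For $k=-1$ we have $r_k=a_k=-u_k=F(x_0)$ and $s_k=0$, so the contribution is at least $(1-4g\alpha)\|F(x_0)\|^2\ge-4\|F(x_0)\|^2$.

In $S_2$, the indices $0\le k\le N-2$ contribute nonnegative amounts because $\bar a_k=A\bar s_k$. So do the indices $k\le-2$, for which $\bar s_k=0$. The index $k=-1$ contributes at least $-50\|s_0\|^2\ge-\|F(x_0)\|^2$, by \eqref{basic} and \eqref{mr}. Therefore
\[
\alpha\big[(\sigma-1)^2-4t^2\big]\sum_{k=0}^{N-1}\|u_k\|^2\le5\|F(x_0)\|^2.
\]
Let $N\to\infty$ and use \eqref{mr}. Applied to each tail of the sequence, this gives
\[
R_k:=\sum_{j\ge k}\|F(x_j)\|^2\le C\|F(x_k)\|^2=C(R_k-R_{k+1}).
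\]
Hence $R_{k+1}\le(1-1/C)R_k$, which proves the estimate. Convergence of $\{x_k\}$ follows from \eqref{basic}.
\end{proof}

\section{Cycles of the Newton--GMRES Method}\label{s3}

We now show that the bound on $\theta$ in Theorem~\ref{t2} cannot be increased. The construction starts from the well-known stagnation of GMRES on cyclic shifts and other unitary matrices; see \cite{GS}.

\begin{theorem}\label{t3}
Let $0<\nu<1$, $\bar\theta(\nu)<\theta<1$ and $\varepsilon>0$. There exist $n$, $A\in\R^{n\times n}$ and $b\in\R^n$, with $\|A^{-1}\|<\nu$ and $\cond(A)<1+\varepsilon$, and two distinct points $x^+$ and $x^-$ such that the Newton--GMRES method with tolerance $\theta$ maps each of them to the other.
\end{theorem}

\begin{proof}
By assumption $2t+1>1/\nu$. Fix $\omega$ with $\max\{1/\nu,2t\}<\omega<2t+1$.

\medskip\noindent{\bf (i)} {\it An orthogonal model.}
For $p\ge3$, put $c:=\omega^{-2}$ and define an orthogonal matrix $U\in\R^{p\times p}$ on the standard basis by
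\[
Ue_1=ce_1+\sqrt{1-c^2}\,e_2,\qquad Ue_i=e_{i+1}\quad(1<i<p),\qquad Ue_p=\sqrt{1-c^2}\,e_1-ce_2.
\]
Then $\ip{e_1}{U^je_1}=c^j$ for $0\le j<p$. Let $n:=2p$, $m:=2p-2$ and
\[
B:=\omega\begin{bmatrix}0&U\\ \Id&0\end{bmatrix},\qquad
\Sigma:=\begin{bmatrix}\Id&0\\0&-\Id\end{bmatrix},\qquad
w:=\begin{bmatrix}e_1\\0\end{bmatrix},\qquad q:=\omega^2w+Bw.
\]
Since $B^{2j}w=(\omega^{2j}U^je_1,0)$ and $B^{2j+1}w=(0,\omega^{2j+1}U^je_1)$, we have $\ip q{B^iw}=\omega^2$ for $0\le i\le m+1$. Thus
\begin{equation}\label{orth}
q\perp(B-\Id)\K_{m+1}(B,w).
\end{equation}
For a parameter $\eta\in[0,1]$ define $\kappa:=1+\eta/\omega$, $\gamma:=[2+(2-\kappa)\omega^2]/\kappa$ and
\[
f:=\kappa(B-\gamma\Id)w,\qquad v:=w-\gamma^{-m}B^mw,\qquad \varrho:=f-2(B-\Id)v.
\]
The polynomial $1-(\lambda/\gamma)^m$ is divisible by $\lambda-\gamma$, so
\begin{equation}\label{kry}
v\in\K_m(B,f)\subset\K_{m+1}(B,w).
\end{equation}
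Also $\kappa(\gamma-\omega)=\omega^2-\omega+2-\eta(\omega+1)\ge(\omega-1)^2>0$. Hence $\|v-w\|=(\omega/\gamma)^m\to0$. Here and below, limits are taken as $p\to\infty$ and are uniform in $\eta$. It follows that $\|\varrho-\varrho^0\|\to0$, where
\[
\varrho^0:=f-2(B-\Id)w=-(2-\kappa)q.
\]

\medskip\noindent{\bf (ii)} {\it Making the orthogonality exact.}
Split $\varrho$ and $\varrho^0$ into blocks $\varrho_i,\varrho_i^0\in\R^p$, $i=1,2$. The norms $\|\varrho_i^0\|$ are bounded and bounded away from zero. For large $p$ we can therefore define the BFGS updates of the identity
\[
G_i:=\Id+\frac{\varrho_i^0(\varrho_i^0)^T}{\ip{\varrho_i^0}{\varrho_i}}-\frac{\varrho_i\varrho_i^T}{\|\varrho_i\|^2}.
\]
They satisfy $G_i\varrho_i=\varrho_i^0$ and $\|G_i-\Id\|\to0$. Put
\[
W:=\diag(G_1,G_2)^{1/2},\quad A:=WBW^{-1},\quad \hat v:=Wv,\quad f^+:=Wf,\quad f^-:=\Sigma f^+.
\]
All singular values of $A$ tend to $\omega$, so $\|A^{-1}\|<\nu$ and $\cond(A)<1+\varepsilon$ for large $p$. We claim that
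\begin{equation}\label{gm}
\hat v\in\K_m(A,f^\pm),\qquad f^\pm\mp2(A\mp\Id)\hat v\ \perp\ (A\mp\Id)\K_m(A,f^\pm).
\end{equation}
For the upper sign this follows from \eqref{orth}, \eqref{kry} and $W^TW\varrho=\varrho^0$. Multiplication by $\Sigma$ gives the lower sign, because $\Sigma A=-A\Sigma$ and, $m$ being even, $\Sigma\hat v=\hat v$. Krylov spaces do not change when a multiple of $\Id$ is added to the matrix. Thus $\mp2\hat v$ is the $m$-th GMRES step for the matrix $A\mp\Id$ and the initial residual $f^\pm$. The two steps have the same relative residual, since $\Sigma$ is orthogonal.

\medskip\noindent{\bf (iii)} {\it Matching the tolerance.}
We have $\|q\|=\omega\sqrt{1+\omega^2}$ and $\|(B-\Id)w\|=\sqrt{1+\omega^2}$. Hence
\[
\frac{\|W\varrho\|}{\|2(A-\Id)\hat v\|}\longrightarrow\frac{\omega-\eta}2.
\]
The quotient is continuous in $\eta$, and $(\omega-1)/2<t<\omega/2$. For large $p$ we can thus choose $\eta=\eta_p$ so that the quotient equals $t$. The relative residual of both steps is then exactly $\theta$, and $\eta_p\to\omega-2t<1$.

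\medskip\noindent{\bf (iv)} {\it Closing the cycle.}
Define
\[
h:=A\hat v-\frac{f^+-f^-}2=WB(v-\kappa w),\qquad x^\pm:=h\pm\hat v.
\]
Then $\|h\|\to\omega-2t<1$ and $\|\hat v\|\to1$. Fix $p$ so large that $\ip{x^+}{-x^-}=\|\hat v\|^2-\|h\|^2>0$. Pairs of vectors with positive entries realize every angle in $[0,\pi/2)$. Hence, after an orthogonal change of coordinates applied to all the data, we may assume that $x^+>0$ and $x^-<0$. This change preserves \eqref{gm}, all norms and the singular values.

Now $D(x^\pm)=\pm\Id$. With $b:=(A-\Id)x^+-f^+$ we get
\[
F(x^+)=f^+,\qquad F(x^-)=f^+-2A\hat v+2h=f^-.
\]
So the $m$-th GMRES iterate from $x^\pm$ is $x^\pm\mp2\hat v=x^\mp$, and it satisfies \eqref{test} with equality. An earlier iterate that satisfied \eqref{test} would also minimize the residual over the $m$-th Krylov space. That minimizer is unique, so the method returns $x^\mp$.
\end{proof}

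Theorems~\ref{t1}--\ref{t3} together give the main result.

\begin{corollary}
Let $\theta^*(\nu)$ be the infimum of the tolerances for which the Newton--GMRES method fails to converge to $x_*$, from some starting point, on some AVE of any dimension with $\|A^{-1}\|\le\nu$. Then
\[
\theta^*(\nu)=\frac{1-\nu}{\sqrt{(1-\nu)^2+4\nu^2}}\qquad\text{for }0<\nu\le10^{-3},
\]
and
\[
\frac{1-5\nu}{\sqrt{(1-5\nu)^2+4\nu^2}}\le\theta^*(\nu)\le\frac{1-\nu}{\sqrt{(1-\nu)^2+4\nu^2}}\qquad\text{for }0<\nu\le\frac15.
\]
The same statements hold for the class of all minimal residual sequences.
\end{corollary}

Cycles with $\|A^{-1}\|<1/3$ already occur in dimension four.

\begin{example}
Let $\theta=5/6$ and
\[
A=\sqrt{\frac{55}6}\begin{bmatrix}1&0&0&0\\0&-1&0&0\\0&0&0&-1\\0&0&1&0\end{bmatrix},\qquad
w=\big(\sqrt{71},\sqrt{71},\sqrt{61},\sqrt{61}\big)^T.
\]
Then $\cond(A)=1$ and $\|A^{-1}\|<1/3$. Put
\[
v:=(121\,\Id-A^2)w,\qquad f^\pm:=-122(11\,\Id\mp A)w,\qquad x^\pm:=\pm v-A(A^2+\Id)w,
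\]
and $b:=(A-\Id)x^+-f^+$. Then $x^+>0>x^-$, $F(x^\pm)=f^\pm$ and $v\in\K_2(A,f^\pm)$. The residual $f^\pm\mp2(A\mp\Id)v$ equals $-(3355w\pm305Aw)/3$ in the first two coordinates and $-(3245w\pm415Aw)/3$ in the last two. Substitution shows that it is orthogonal to $(A\mp\Id)v$ and $(A\mp\Id)f^\pm$, and that its norm is $\frac56\|f^\pm\|$. Thus the Newton--GMRES method alternates between $x^+$ and $x^-$.
\end{example}

The next two examples show that, in Theorems~\ref{t1} and~\ref{t2}, the orthogonality cannot be dropped and the error need not decrease at every step.

\begin{example}
Let $A=\sigma\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $h=\sqrt{1+\sigma^2}$, $b=(\sigma+h,-1)^T$ and $x^\pm=(\pm1,1)^T$. Then $F(x^\pm)=(-h-1,\pm\sigma)^T$, and the step from $x^\pm$ to $x^\mp$ has residual $(1-h,\mp\sigma)^T$. With $\nu=1/\sigma$, this cycle satisfies \eqref{test} for $\theta=\sqrt{1+\nu^2}-\nu=1-\nu+O(\nu^2)$. For small $\nu$, this tolerance is within the range of both theorems.
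\end{example}

\begin{example}
Let $\kappa>1$, $\ell>4$, $K=\diag(1,\kappa)$, $x_0=(1,\kappa^2)^T$ and $x_1=(\kappa^2,1)^T$. Choose a rotation $Q$ such that $QKx_0$ is parallel to $x_0-x_1$, and let $A=\Id+\ell QK$ and $b=0$. Since $Kx_1\perp K(x_0-x_1)$, the first GMRES iterate from $x_0$ is $x_1$. Its relative residual is $\theta=\kappa/\sqrt{\kappa^4-\kappa^2+1}$, and $\|x_1-x_*\|=\|x_0-x_*\|$. The bound on $\theta$ in \eqref{bfp} is at least $(\ell-4)/(\ell\kappa+4)$, and the ratio of $\theta$ to this number tends to $1$ as $\ell,\kappa\to\infty$. So, if the error is required to decrease at every step, the bound of \cite{BFP} cannot be multiplied by any constant larger than $1$, even for GMRES.
\end{example}

\section{The Newton--LSQR Method}\label{s4}

LSQR also produces minimal residual sequences, but for $\|A^{-1}\|<1/3$ it cannot cycle. The closest earlier idea we know is due to Hanke \cite{H}. For ill-posed problems he showed that such inner iterations reduce the error as long as the linear residual stays large enough. The following inequality holds at every inner iteration.

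\begin{lemma}\label{l3}
Let $J$ be invertible, $0<\mu<\|J^{-1}\|^{-2}$ and $Jx\ne b$. For $m\ge1$, let $x'$ be the $m$-th LSQR iterate for the matrix $J$ and right-hand side $b$, started from $x$. There exists $\tau\in[\mu/\|J\|^2,1]$ such that
\[
\|x'-z\|^2\le(1-\tau)\|x-z\|^2+\frac\tau\mu\|Jz-b\|^2\qquad\text{for all }z\in\R^n.
\]
\end{lemma}

\begin{proof}
By scaling we may take $\mu=1$. Put $M:=J^TJ$, $e:=x-J^{-1}b$ and $\zeta:=z-J^{-1}b$. Let $\chi$ be the spectral measure of $M$ at $e$. We may assume that $m$ is at most the number of atoms of $\chi$, since later iterates do not change.

We have $x'-J^{-1}b=p(M)e$, where $p(0)=1$ and $p$ is the orthogonal polynomial of degree $m$ for the measure $\lambda^2d\chi(\lambda)$. Its zeros $\lambda_1,\dots,\lambda_m$ lie in $(1,\|J\|^2]$. They are the nodes of the Gauss rule for this measure, which has positive weights and is exact up to degree $2m-1$. Set
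\[
\tau:=1-p(1)=1-\prod_i(1-1/\lambda_i).
\]
Then $1/\lambda_i\le\tau<1$ for every $i$.

Work in an orthonormal eigenbasis of $M$. In a coordinate $j$ with eigenvalue $\lambda$, minimization over $\zeta_j$ gives
\[
(1-\tau)(e_j-\zeta_j)^2+\tau\lambda\zeta_j^2-(p(\lambda)e_j-\zeta_j)^2\ge G(\lambda)e_j^2,
\]
where
\[
G(\lambda):=p(1)-p(\lambda)^2-\frac{(p(\lambda)-p(1))^2}{\tau(\lambda-1)}.
\]
It remains to show that $\int G\,d\chi\ge0$. The function $G$ is a polynomial of degree at most $2m$, with $G(0)=0$ and $G'(0)=\tau$. Hence $G=\tau\lambda p^2+\lambda^2R$, where $R$ has degree at most $2m-1$. At the nodes,
\[
\lambda_i^2R(\lambda_i)=G(\lambda_i)=\frac{(1-\tau)(\tau\lambda_i-1)}{\tau(\lambda_i-1)}\ge0.
\]
The Gauss rule now gives $\int G\,d\chi\ge\int R\lambda^2\,d\chi\ge0$.
\end{proof}

\begin{theorem}\label{t4}
Let $\|A^{-1}\|<1/3$ and $0\le\theta<1$. From any starting point, the Newton--LSQR method converges $Q$-linearly to $x_*$, and
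\[
\|x_{k+1}-x_*\|^2\le\Big(1-\frac{(\sigma-3)(\sigma+1)}{(\|A\|+1)^2}\Big)\|x_k-x_*\|^2.
\]
\end{theorem}

\begin{proof}
If $F(x_k)=0$, there is nothing to prove. Otherwise at least one inner iteration is made, since $\theta<1$. As in \cite{BFP},
\[
\|J_kx_*-b\|=\big\||x_*|-|x_k|+D(x_k)(x_k-x_*)\big\|\le2\|x_k-x_*\|.
\]
Apply Lemma~\ref{l3} with $z=x_*$ and $4<\mu<(\sigma-1)^2$. The squared error is multiplied by at most $1-\tau(1-4/\mu)\le1-(\mu-4)/(\|A\|+1)^2$. Let $\mu\to(\sigma-1)^2$.
\end{proof}

\begin{remark}
Theorem~\ref{t4} concerns the method implemented in \cite{BFP}. It keeps their assumption on $A$ and weakens their assumption on $\theta$ to $\theta<1$.
\end{remark}

\section{Final Remarks}\label{s5}

For GMRES, the bound \eqref{bfp} is asymptotically sharp if the error must decrease at every step. If only convergence is required, the limit is $\bar\theta(\nu)$ when $\nu\le10^{-3}$. We have not determined the exact threshold for larger $\nu$, nor the behavior at $\theta=\bar\theta(\nu)$.

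The constant $10^{-3}$ comes from the estimates in Lemma~\ref{l2} and has not been optimized. Some restriction on $\nu$ is necessary, because the exact method already cycles on an equation with $\|A^{-1}\|=5/8$; see \cite{GBRS} and \cite[Section~6]{RR}. It also remains to find the largest constant that can replace $1/3$ in Theorem~\ref{t4} if only convergence is required.

\begin{thebibliography}{99}

\bibitem{BFP} J.Y. Bello Cruz, O.P. Ferreira and L.F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, \emph{Comput. Optim. Appl.} 65 (2016), 93--108.

\bibitem{CYH} C. Chen, D. Yu and D. Han, Exact and inexact Douglas--Rachford splitting methods for solving large-scale sparse absolute value equations, \emph{IMA J. Numer. Anal.} 43 (2023), 1036--1060.

\bibitem{DES} R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.

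\bibitem{GS} A. Greenbaum and Z. Strako\v s, Matrices that generate the same Krylov residual spaces, in \emph{Recent Advances in Iterative Methods}, Springer, 1994, 95--118.

\bibitem{GBRS} A. Griewank, J.U. Bernt, M. Radons and T. Streubel, Solving piecewise linear systems in abs-normal form, \emph{Linear Algebra Appl.} 471 (2015), 500--530.

\bibitem{Guo} C.-H. Guo, Comments on finite termination of the generalized Newton method for absolute value equations, arXiv:2401.12407.

\bibitem{H} M. Hanke, Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems, \emph{Numer. Funct. Anal. Optim.} 18 (1997), 971--993.

\bibitem{survey} M. Hlad\'\i k, H. Moosaei, F. Hashemi, S. Ketabchi and P.M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319.

\bibitem{LRP} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.

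\bibitem{M} O.L. Mangasarian, A generalized Newton method for absolute value equations, \emph{Optim. Lett.} 3 (2009), 101--108.

\bibitem{MM} O.L. Mangasarian and R.R. Meyer, Absolute value equations, \emph{Linear Algebra Appl.} 419 (2006), 359--367.

\bibitem{MR} A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, \emph{IEEE Trans. Automat. Control} 42 (1997), 819--830.

\bibitem{PS} C.C. Paige and M.A. Saunders, LSQR: an algorithm for sparse linear equations and sparse least squares, \emph{ACM Trans. Math. Software} 8 (1982), 43--71.

\bibitem{RR} M. Radons and S.M. Rump, Convergence results for some piecewise linear solvers, arXiv:2012.02520.

\bibitem{SS} Y. Saad and M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, \emph{SIAM J. Sci. Statist. Comput.} 7 (1986), 856--869.

\bibitem{YCH} D. Yu, C. Chen and D. Han, An inexact framework of the Newton-based matrix splitting iterative method for the generalized absolute value equation, arXiv:2103.10129.

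\end{thebibliography}

\end{document}
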